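\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\prf}[1]{\medskip\noindent\textit{#1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Short Loops Beat Random Sparse Matrices for Lossy Compression at Large Odd Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the compression of an unbiased binary source by a Boolean matrix with $K$ ones per row and $C$ per column, under optimal encoding. The distortion of a random matrix is usually taken as the theoretical limit of this construction, and we ask whether it really is one. For rates $K/C$ in any compact subinterval of $(0,1)$ and all sufficiently large $K$, we prove two statements. First, it is the exact limit for locally tree-like matrices: no individual matrix improves on it by more than an amount exponentially small in its girth. Second, for odd $C$ it is not the limit for all matrices. Planting short loops of a suitable length strictly lowers the distortion, and every nearly optimal matrix has a positive density of short loops. At rates of at least $0.3$, loops of length six suffice. The gain is exponentially small in $K$, and we find its leading term.
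\end{abstract}

\maketitle

A lossy code is useful only if it is simple as well as accurate. Rate-distortion theory says how accurate a code can be when its complexity is unrestricted~\cite{shannon}. Much less is known about the best code of a prescribed complexity, even when the decoder only multiplies by a sparse matrix.

We first fix the setting. The source $\bJ$ is uniform on $\{0,1\}^M$. It is described by a codeword $\bxi\in\{0,1\}^N$ and reproduced as $A\bxi \pmod 2$, where $A$ is an $M\times N$ Boolean matrix. The rate is $R=N/M$. With $|\cdot|$ the Hamming weight, the distortion under optimal encoding is
\begin{align}
D(A)=\frac1M\,\E_{\bJ}\min_{\bxi}|\bJ+A\bxi| .
\end{align}
Shannon's bound is $D(A)\ge p_R$, where $p_R\in(0,1/2)$ solves $h_2(p_R)=1-R$. We call $A$ a $(K,C)$-matrix if it has $K$ ones per row and $C$ per column, so that $R=K/C$. Its Tanner graph joins the variable $i$ to the row $\mu$ when $a_{\mu i}=1$. Cycles and girth always refer to this graph.

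Murayama and Okada analyzed random $(K,C)$-matrices by the replica method~\cite{mo}. Murayama then proposed a Thouless-Anderson-Palmer encoder and measured it against that prediction, regarded as the limit for the sparse construction~\cite{murayama}. Related random ensembles approach Shannon's bound as $K$ grows~\cite{cm,mw}, and stay away from it at fixed $K$~\cite{dwr}. Interpolation gives replica bounds for random regular graphs~\cite{flt,lo}, and the M\'ezard-Parisi formula has recently been proved for Poisson ensembles with even $K$~\cite{openai} (see also~\cite{panchenko}). All these results concern random matrices. Kudekar and Urbanke gave lower bounds that hold for each individual matrix~\cite{ku}, but did not match them to the distortion of any ensemble.

In Ising variables, encoding minimizes $H(\boldsymbol{S}|\bJ)=-\sum_\mu J_\mu\prod_{i:a_{\mu i}=1}S_i$, and the mean ground-state energy is $-M(1-2D(A))$. The question left open is therefore whether the random regular hypergraph, or Bethe lattice, is the least frustrated of all hypergraphs with the same degrees. One might expect so, since frustration comes from loops and a random graph has very few short ones. We show that for large $K$ this is true among locally tree-like graphs, and false in general when $C$ is odd.

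Next we define two ensembles. In the \emph{uniform ensemble}, the $CN$ half-edges of the variables are matched uniformly to the $KM$ half-edges of the rows. In the \emph{$\ell$-loop ensemble}, where $\ell\ge3$ divides $N$, the rows form two classes of sizes $N$ and $M-N$. The variables and the rows of the first class are joined by fixed edges into $N/\ell$ disjoint cycles of length $2\ell$. Each variable sends $K-2$ further half-edges to the first class and $C-K$ to the second, and these are matched uniformly within each class. In both ensembles all degrees are $K$ and $C$. Repeated edges are counted modulo $2$ in $A$, and with multiplicity in the graph.

Throughout, $0<R_1<R_2<1$ are fixed and $R=K/C\in[R_1,R_2]$. For $0<p<1/2$ put
\begin{align}
x=\frac{p}{1-p},\qquad y=-\ln x,\qquad B=2\sqrt{p(1-p)} .
\end{align}
For odd $C$, let $\pi$ be the probability that a binomial variable with parameters $C-2$ and $p$ equals $(C-3)/2$. Finally put
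\begin{align}
\Gamma_\ell=\begin{cases}\sqrt{x}-B^\ell & \ell\ \text{odd},\\ B^\ell-1&\ell\ \text{even}.\end{cases}
\end{align}

\stmt{Theorem 1}\emph{There are $K_0$ and $c>0$, depending only on $R_1,R_2$, such that the following holds for $K\ge K_0$. In the uniform ensemble, $D(A)$ converges in probability to a constant $D_\infty=D_\infty(K,C)$ as $N\to\infty$. Every $(K,C)$-matrix of girth $g$, of any size, satisfies}
\begin{align}
D(A)\ge D_\infty-\exp(-cKg).
\end{align}
\emph{Moreover, $\liminf D(A)\ge D_\infty$ along every sequence of $(K,C)$-matrices with $o(N)$ cycles of each fixed length.}

\stmt{Theorem 2}\emph{Fix $\ell\ge3$ and let $K\ge K_0(R_1,R_2,\ell)$. In the $\ell$-loop ensemble, $D(A)$ converges in probability to a constant $D_\ell=D_\ell(K,C)$. If $C$ is odd, then}
\begin{align}
D_\infty-D_\ell=\frac{R}{\ell y}\left(\frac{\pi B}{2}\right)^{\ell}\bigl(\Gamma_\ell+o(1)\bigr). \label{gain}
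\end{align}
\emph{Here the right side is evaluated at $p=p_R$, and $o(1)\to0$ as $K\to\infty$, uniformly in $R\in[R_1,R_2]$.}

\stmt{Theorem 3}\emph{Let $\ell\ge3$ be odd, with $\Gamma_\ell>0$ at $p=p_R$ for all $R\in[R_1,R_2]$. For all sufficiently large $K$ and odd $C$, there are a $(K,C)$-matrix $A^*$ and a number $\theta>0$ such that $D(A^*)\le D_\infty-\theta$. Moreover, $D(A^*)\le D(A)-\theta$ for every $(K,C)$-matrix $A$, of any size, in which at most a fraction $\theta$ of the variables lie on cycles of length at most $2\ell$.}
\medskip

The hypothesis of Theorem 3 holds for every large odd $\ell$, because $B<1$. For $\ell=3$ it reads $(1+x)^3>8x$, that is, $p_R<(3-\sqrt5)/4$, which holds when $R\ge0.3$. At such rates, for large $K$ and odd $C$, one matrix outperforms all $(K,C)$-matrices of girth at least eight.

The proofs count the residuals $\be=\bJ+A\bxi$ that cannot be improved by changing a few bits of $\bxi$. We show that the exponential order of this count depends only on the local structure of $A$. The count bounds $D(A)$ from below for an individual matrix, and the bound is attained in both ensembles. A $2\times2$ transfer matrix then compares a loop with a chain. Counting local optima in place of all solutions goes back to~\cite{kkks}, and a second moment for one representative per cluster is the strategy of~\cite{dss}. The comparison of closed and open chains appears in the physics of finite-size corrections~\cite{lucibello}.

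We use the following conventions. Fix a compact interval $I\subset(0,1/2)$ whose interior contains $p_R$ for all $R\in[R_1,R_2]$, and let $p\in I$. Put $b=2\ell$, or $b=6$ if only Theorem 1 is wanted. We always take $K$ large. The positive constants $c$, and the constants in $O(\cdot)$, depend only on $R_1,R_2,b$ unless a subscript says otherwise. Write
\[
\Delta=CK,\qquad \varepsilon=K^5B^C .
\]
Thus $\varepsilon\le\exp(-cK)$ on $I$. Two variables are adjacent if they share a row. For a set $U$ of variables, let $\bar U$ consist of $U$ and its neighbors, so that $|\bar U|\le\Delta|U|$. At most $(3\Delta)^j$ connected sets of size $j$ contain a given variable. The graph \emph{spanned} by $U$ consists of all the edges at $U$.

We begin with the local count. To break ties, put $\|\be\|=\sum_{\mu=1}^M(1+2^{-\mu})e_\mu$. Distinct vectors have distinct values, and $|\be|<|\be'|$ implies $\|\be\|<\|\be'\|$. A set $T$ of variables \emph{improves} $\be$ if $\|\be+A\one_T\|<\|\be\|$. This event is increasing in $\be$. The change in $\|\cdot\|$ is additive over the components of $T$, so an improving set that is minimal under inclusion is connected.

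Let the entries of $\be$ be independent and equal to $1$ with probability $p$. Let $F_s(W)$ be the indicator that no $T\subset W$ with $|T|\le s$ improves $\be$, and put
\[
Q_s(W)=\E F_s(W),\qquad Q(U)=Q_{|U|}(U).
\]
These quantities factorize over components. The number $Q(U)$ is the sum, over the cosets of the span of the columns in $U$, of the largest probability in the coset. It therefore depends only on the isomorphism type of the graph spanned by $U$. Define
\begin{align}
z(U)=\sum_{V\subset U}(-1)^{|U\setminus V|}Q(V),\qquad
\varphi(U)=\sum_{V\subset U}(-1)^{|U\setminus V|}\ln Q(V).
\end{align}
Then $z$ factorizes over components, and $\varphi(U)=0$ unless $U$ is nonempty and connected.

A row is \emph{private} for $U$ if it receives exactly one edge from $U$, and \emph{shared} if it receives more. We call $U$ \emph{thin} if at most $b|U|$ of its edges go to shared rows.

Suppose that the subgraph formed by $U$ and its shared rows has at most $3/2$ times as many edges as vertices. If it has $m$ edges, then $m\le\frac32(|U|+m/2)$, so $m\le6|U|$ and $U$ is thin. We will use this criterion several times.

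\stmt{Lemma 1}\emph{Let $\zeta=x^{-b/2}B^{C-b}$. For thin $U$ there is an increasing event $\mathcal{H}_U$, of probability at most $\zeta^{|U|}$, which occurs whenever $U$ is a union of minimal improving sets.}

\prf{Proof} Let $i\in T\subset U$ with $T$ minimal improving. Then $\|\be+A\one_T\|<\|\be\|\le\|\be+A\one_{T\setminus i}\|$. Hence adding column $i$ to $\be+A\one_{T\setminus i}$ does not increase the Hamming weight. Suppose that $n_i$ rows of $i$ are private for $U$, and that $k_i$ of them have $e_\mu=1$. Then $n_i-2k_i\le C-n_i$.

Summing over $i\in U$ gives $\sum_i(2k_i-n_i)\ge-b|U|$. Let $\mathcal{H}_U$ be this last event. We have $\E x^{-(2e_\mu-1)/2}=B$ and $\sum_i n_i\ge(C-b)|U|$, so Markov's inequality gives the bound. \done

\stmt{Lemma 2}\emph{Let $1\le n\le s$, and suppose that every subset of $W$ of size at most $n+s$ is thin. Then}
\begin{align}
\sum_{i\in U\subset W,\ |U|=j}|\varphi(U)|&\le\varepsilon^j\qquad(i\in W,\ j\le n), \label{phibound}\\
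\Bigl|\ln Q_s(W)-\sum_{U\subset W,\ |U|\le n}\varphi(U)\Bigr|&\le|W|\,\varepsilon^{n+1}. \label{local}
\end{align}

Nothing is assumed about larger sets. This is what allows us to treat arbitrary matrices of large girth, which need not be expanders.

\prf{Proof} For disjoint $U$ and $X$ put
\[
\nabla_UF(X)=\sum_{V\subset U}(-1)^{|U\setminus V|}F_s(X\cup V).
\]
Then $|\nabla_UF(X)|\le2^{|U|}F_s(X)$. The sum vanishes unless every element of $U$ lies in a minimal improving subset of $U\cup X$ of size at most $s$. For $|U|\le n$ we have $z(U)=\E\nabla_UF(\emptyset)$, and Lemma 1 gives
\begin{align}
|z(U)|\le(2\zeta)^{|U|}. \label{activity}
\end{align}

Call a nonempty connected subset of $W$ of size at most $n$ a polymer. Two polymers are incompatible if they meet or are adjacent. For $X\subset W$, let $Z(X)$ be the sum of $\prod z(U)$ over all families of pairwise compatible polymers in $X$. Thus $Z(X)=Q(X)$ if $|X|\le n$.

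We use the Koteck\'y-Preiss theorem~\cite{kp}, in which complex activities are allowed. Suppose that $d\ge0$ and that, for every polymer $U$,
\[
\sum_{U'\text{ incompatible with }U}|z(U')|\exp\bigl((1+d)|U'|\bigr)\le|U| .
\]
Then $Z(X)\ne0$, and $\ln Z(X)$ is a sum of terms indexed by the clusters in $X$. Here a cluster is a family of polymers connected under incompatibility, and its term depends only on its own activities. Moreover, multiply the absolute value of each term by $\exp(d\sum|U'|)$, the sum running over its polymers. Then the total over the clusters incompatible with $U$ is at most $|U|$.

Put $\varepsilon_1=\varepsilon/5$ and $d=-\ln\varepsilon_1$. The hypothesis follows from (\ref{activity}), since $\Delta^2\zeta/\varepsilon_1=O(1/K)$. By M\"obius inversion, $\varphi(U)$ for $|U|\le n$ is the sum of the terms whose cluster has union $U$. This proves (\ref{phibound}), and also
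\begin{align}
\Bigl|\ln Z(W)-\sum_{U\subset W,\ |U|\le n}\varphi(U)\Bigr|\le|W|\,\varepsilon_1^{n+1}. \label{polymer}
\end{align}

It remains to compare $Q_s$ with $Z$. For $X\subset W$ and $i\in W\setminus X$, put
\[
r(i,X)=\frac{Q_s(X\cup i)}{Q_s(X)},\qquad \tilde r(i,X)=\frac{Z(X\cup i)}{Z(X)} .
\]
By Harris' inequality~\cite{harris}, the decreasing function $F_s(X)$ is negatively correlated with each $\mathcal{H}_T$. Summing over connected $T\ni i$ of size at most $s$ gives $r(i,X)\ge1-6\Delta\zeta$. Consequently
\begin{align}
Q_s(X\setminus\bar U)/Q_s(X)\le2^{|U|}. \label{ratio}
\end{align}

We expand $\nabla_{\{i\}}F(X)$ by means of the identity
\[
\nabla_UF(Y)=\nabla_UF(Y\setminus j)+\nabla_{U\cup j}F(Y\setminus j),\qquad j\in Y .
\]
We apply it to the first neighbor $j\in Y$ of $U$, as long as one exists and $|U|\le n$. In the end, each polymer $U$ with $i\in U\subset X\cup i$ occurs exactly once, with $Y=X\setminus\bar U$. Its term has expectation $z(U)Q_s(X\setminus\bar U)$. The remaining terms belong to distinct connected sets $U\ni i$ of size $n+1$, and have $Y\supset X\setminus\bar U$.

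Suppose that one of these remaining terms is nonzero. Start with a minimal improving set $U'\subset W$ of size at most $s$ that contains $i$. While $|U'|\le n$, choose an element of $U\setminus U'$ adjacent to $U'$, and add such a set containing that element. We reach a connected $U'\ni i$ with $n<|U'|\le n+s$ for which $\mathcal{H}_{U'}$ occurs. Harris' inequality and (\ref{ratio}) now give
\begin{align}
\Bigl|r(i,X)-1-\sum_{U}z(U)\frac{Q_s(X\setminus\bar U)}{Q_s(X)}\Bigr|
\le(12\Delta)^{n+1}\sum_{j>n}(3\Delta\zeta)^j\le\varepsilon_1^{n+1}, \label{recursion}
\end{align}
where $U$ runs over the polymers with $i\in U\subset X\cup i$. With $\tilde r$ and $Z$ in place of $r$ and $Q_s$, the left side is zero.

We claim that $|\ln r-\ln\tilde r|\le\omega:=4\varepsilon_1^{n+1}$, and use induction on $|X|$. The ratio in (\ref{recursion}) is a product of at most $\Delta|U|$ factors $1/r(j,X')$ with $|X'|<|X|$. It therefore differs from its counterpart for $Z$ by at most
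\[
2^{|U|}\bigl(\exp(\Delta|U|\omega)-1\bigr)\le\omega\Delta8^{|U|}.
\]
Since $\sum_{U\ni i}|z(U)|\Delta8^{|U|}\le1/4$, we get $|r-\tilde r|\le\omega/2$. Both ratios then exceed $1/2$, and the claim follows. Adding the variables of $W$ one at a time and using (\ref{polymer}) proves (\ref{local}). \done

We now apply the count to individual matrices. Let $\TT_\infty$ be the infinite tree with degrees $K$ and $C$. Let $\TT_\ell$ be the infinite connected graph built by the rules of the $\ell$-loop ensemble, in which the planted cycles are the only cycles. Both graphs are transitive on variables. We let $\lambda$ stand for $\ell$ or $\infty$.

A finite subgraph of $\TT_\lambda$ with $t$ vertices has at most $7t/6$ edges, so all finite sets of variables are thin. For a root variable $o$, define
\begin{align}
\psi_\lambda(p)=\sum_{U\ni o}\frac{\varphi(U)}{|U|}. \label{psi}
\end{align}
By (\ref{phibound}), the terms with $|U|>n$ contribute at most $2\varepsilon^{n+1}$.

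The function $\psi_\lambda$ is analytic. Indeed, $z(U)$ is a polynomial in $p$ that involves at most $C|U|$ rows. Moving $p$ by a complex amount of modulus at most $1/C$ multiplies the modulus of the probability of each pattern on these rows by at most $\exp(O(|U|))$. Thus (\ref{activity}) persists with $\zeta$ multiplied by a constant. The same cluster expansion then shows that (\ref{psi}) converges uniformly in this disc.

Put
\begin{align}
\Lambda_\lambda=\ln(1+x)+R\psi_\lambda(p),\qquad
\Phi_\lambda(p)=\frac{(1-R)\ln2-\Lambda_\lambda}{y},\qquad
D_\lambda=\max_{p\in I}\Phi_\lambda(p). \label{variational}
\end{align}
These will be the constants of Theorems 1 and 2. With $\mathrm{KL}$ the binary relative entropy,
\[
\Phi_\lambda(p)=p_R-\frac{\mathrm{KL}(p_R\|p)+R\psi_\lambda(p)}{y}.
\]
Since $|\psi_\lambda|\le2\varepsilon$, any maximizer $p_\lambda^*$ satisfies
\begin{align}
|p^*_\lambda-p_R|+|D_\lambda-p_R|\le\exp(-cK). \label{close}
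\end{align}
In particular $p^*_\lambda$ is an interior point of $I$.

Call a variable \emph{$n$-typical} if its ball of radius $4n$ in the Tanner graph is isomorphic, as a rooted graph, to that of $o$ in $\TT_\lambda$. Let $W_n$ be the set of such variables. Its subsets of size at most $2n$ are thin, so Lemma 2 gives
\begin{align}
\ln Q_n(W_n)\le N\bigl(\psi_\lambda+3\varepsilon^{n+1}\bigr)+O_{K,n}(N-|W_n|). \label{upper}
\end{align}
This also holds for $n=0$, where the left side is zero.

Each coset of the column space of $A$ has at most $2^N$ elements, and no set improves the element of the coset that minimizes $\|\cdot\|$. Also, $x^{|\be|}$ is $(1+x)^M$ times the probability of $\be$. Jensen's inequality therefore gives, for any $W$ and $n$,
\begin{align}
x^{MD(A)}\le\E_{\bJ}\,x^{\min_{\bxi}|\bJ+A\bxi|}\le2^{N-M}(1+x)^MQ_n(W). \label{jensen}
\end{align}
Taking $p=p^*_\lambda$ in (\ref{upper}) and (\ref{jensen}), we obtain
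\begin{align}
D(A)\ge D_\lambda-O(\varepsilon^{n+1})-O_{K,n}(1-|W_n|/N). \label{converse}
\end{align}

Let $\lambda=\infty$. If $A$ has girth $g$, every variable is $n$-typical for $n=\lceil g/8\rceil-1$. If $A$ has $o(N)$ cycles of each length, then $|W_n|=N-o(N)$ for every $n$. Hence (\ref{converse}) proves both lower bounds of Theorem 1, with $D_\infty$ given by (\ref{variational}).

Next we show that the two ensembles attain (\ref{converse}). Call a Tanner graph \emph{sparse} if each subgraph with $t\le K^{-6}N$ vertices has at most $3t/2$ edges. Put $\delta=K^{-8}$.

\stmt{Lemma 3}\emph{In either ensemble, with the corresponding $\TT_\lambda$, the graph is sparse with probability tending to one. For fixed $K$, $n$ and $\gamma>0$, the probability that $|W_n|<(1-\gamma)N$ decays faster than every exponential in $N$.}

\prf{Proof} Take a connected subgraph with $t$ vertices and more than $3t/2$ edges. Choose a spanning tree containing as many fixed edges as possible. At most $t/6$ fixed edges are left out, so at least $k=\lfloor t/3\rfloor+2$ random edges are left out.

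There are at most $2M$ choices of a root. There are at most $(3C)^t$ ways to prescribe the half-edges along which the tree is exposed from it. There are at most $\binom{C^2t^2}{k}$ ways to prescribe $k$ further pairs of half-edges, and each pair is matched with conditional probability at most $2/N$. The probability that sparsity fails is thus at most
\[
\sum_{t\le K^{-6}N}2M(3C)^t\bigl(18C^2t/N\bigr)^{(t+4)/3}=O_K(N^{-1/3}).
\]

For the second claim, expose the ball around a variable, and reveal a planted cycle entirely as soon as it is reached. The variable is typical unless some pairing returns to a vertex already revealed. The explored regions have bounded size, and each meets boundedly many others. So among $\gamma N$ atypical variables there are $\gamma'N$ with disjoint regions, where $\gamma'>0$ does not depend on $N$. We may take $\gamma'$ so small that these regions use fewer than $N/2$ pairings. A union bound over their roots gives probability at most $2^N(O_{K,n}(1)/N)^{\gamma'N}$. \done

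A sparse graph has two further properties. First, every set of at most $2\delta N$ variables is thin.

Second, let $|S|\le\delta N$, and call a row \emph{heavy} if it has at least $K/2$ edges into $S$. Then the restrictions of the heavy rows to $S$ are linearly independent modulo $2$. Otherwise some $h\ge1$ of them would send $m\ge hK/2$ edges into $S$, reaching at most $m/2$ variables. Sparsity gives $m\le\frac32(h+m/2)$, or $m\le6h$, which is impossible for $K>12$.

\stmt{Lemma 4}\emph{In either ensemble, $D(A)\to D_\lambda$ in probability.}

\prf{Proof} The lower bound follows from (\ref{converse}) and Lemma 3. For the upper bound, fix $K$, take $p=p^*_\lambda$, and let $\gamma>0$ be arbitrarily small. We write $\mathrm{poly}$ for a factor polynomial in $N$.

Fix constants $\rho$ and $\eta$, independent of $K$, with
\[
\max I<\rho<\rho+2\eta<1/2,\qquad \eta\le R_1/192 .
\]
A variable is \emph{weak} for $\be$ if at least $\rho C$ of its edges go to rows with $e_\mu=1$. Let $\mathcal{E}_w$ be the set of $\be$ of weight $w$ that have no improving set of size at most $\delta N$, and at most $\delta N/4$ weak variables. We consider only weights with $|w/M-D_\lambda|\le\gamma$. For these weights, (\ref{variational}) and (\ref{close}) give
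\begin{align}
x^{-w}\exp(M\Lambda_\lambda)&=2^{M-N}\exp(O(\gamma)N), \label{balance}\\
\binom Mw&\le2^{M-N}\exp\bigl((\exp(-cK)+O(\gamma))N\bigr). \label{binomial}
\end{align}

\emph{The first moment.} Let $s=\lfloor\delta N\rfloor$ and let $W$ contain all variables. On a sparse graph, Lemma 2 applies with every fixed $n$. By Lemma 3, $N^{-1}\ln Q_s(W)\to\psi_\lambda$ in probability, at each point of $I$. Equivalently,
\[
\frac1M\ln\sum_{\be}F_s(W)\exp(-y|\be|)\to\Lambda_\lambda .
\]
The limit is differentiable in $y$, and stationarity in (\ref{variational}) gives $-d\Lambda_\lambda/dy=D_\lambda$ at $p^*_\lambda$. Apply Markov's inequality at two nearby values of $y$. It shows that all but a vanishing fraction of the sum comes from the weights under consideration.

A given variable is weak with probability at most $\exp(-cK)$, and one entry of $\be$ changes the number of weak variables by at most $K$. By the bounded differences inequality~\cite{mcdiarmid}, more than $\delta N/4$ variables are weak with probability at most $\exp(-cK^{-18}N)$. This is negligible compared with $Q_s(W)\ge\exp(-3\varepsilon N)$. Hence, by (\ref{balance}), with probability tending to one some admissible weight $w$ has
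\begin{align}
|\mathcal{E}_w|=2^{M-N}\exp(O(\gamma)N). \label{first}
\end{align}

\emph{The second moment.} Let $X_w$ count the triples $(\be,\be',\btau)$ with $\be,\be'\in\mathcal{E}_w$ and $A\btau=\be+\be'$. Write $\alpha=\min(|\btau|,N-|\btau|)/N$. We assume that the graph is sparse.

Suppose first that $\alpha\le\delta$. If $K$ is odd and $|\btau|\ge(1-\delta)N$, then $|A\btau|\ge M-C\delta N>2w$, which is impossible. In the other cases $A\btau=A\one_T$ with $|T|=\alpha N$. If $\be\ne\be'$, then $T$ improves one of them. So $\be=\be'$, and $T$ is empty, because a nonempty thin set has a private row. These triples number at most $2|\mathcal{E}_w|$.

Let $X'_w$ count the triples with $\alpha>\delta$. We will prove
\begin{align}
\E\bigl[X'_w\,;\ \text{the graph is sparse}\bigr]\le2^{M-N}\exp(O(\gamma)N). \label{second}
\end{align}

We use the following observation repeatedly. Give each half-edge of variable $i$ the sign $(-1)^{\tau_i}$. A uniform matching delivers a uniform arrangement of these signs to the rows. This is the law of independent signs with the same mean, conditioned on their most likely sum. So we may treat the delivered signs as independent, at the cost of a factor $\mathrm{poly}$. In each class of rows the mean has modulus $1-2\alpha$, and every row has at least $K-2$ random edges.

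Consider $\delta<\alpha\le\alpha_0$, where $\alpha_0$ is a small constant. Let $B_w$ be the value of $B$ at $w/M$. If $|\be+A\btau|=|\be|$, then $\be$ occupies exactly half of the support of $A\btau$. For independent entries of mean $w/M$ this has probability at most $B_w^{|A\btau|}$. So at most $(M+1)\binom MwB_w^{|A\btau|}$ vectors of weight $w$ have this property. By the observation,
\[
\E B_w^{|A\btau|}\le\mathrm{poly}\Bigl(1-\frac{1-B_w}{2}\bigl(1-(1-2\alpha)^{K-2}\bigr)\Bigr)^M
\le\mathrm{poly}\,\exp\bigl(-cM\min(1,K\alpha)\bigr).
\]
There are at most $2\exp(N\alpha\ln(3/\alpha))$ choices of $\btau$. For small $\alpha_0$ and large $K$, this uses up at most half of the last exponent. The whole range therefore contributes at most $\mathrm{poly}\binom Mw\exp(-cK^{-7}N)$. By (\ref{binomial}), this is within (\ref{second}).

Now let $\alpha>\alpha_0$. For any fixed triple,
\[
\Pr[A\btau=\be+\be']\le\mathrm{poly}\;2^{-M}\bigl(1+(1-2\alpha_0)^{K-2}\bigr)^M .
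\]
Summing over all $2^N\binom Mw^2$ triples exceeds the right side of (\ref{second}) by at most a factor $\exp(N\exp(-cK))$. We may thus discard any fraction $\exp(-cN)$ of the triples.

Divide the rows into at most eight \emph{cells}, according to their class and the value of $(e_\mu,e'_\mu)$. We discard the triples with $1-2\alpha>1/8$, and those in which some cell has fewer than $c_1M$ rows, for a small constant $c_1$. For a remaining triple, the mean of the random signs delivered to some cell exceeds $1/4$ in modulus with probability at most $\mathrm{poly}\,\exp(-cKM)$. There are at most $8^M$ triples, so we may discard this event too.

To remove the remaining exponential factor, we expose the part of the graph that decides local optimality. Fix $\be,\be'$. Start with the set $S_0$ of variables that are weak for $\be$ or for $\be'$. Repeatedly add any variable with at least $\eta C$ edges to rows touched by the current set, and call the final set $S$. The \emph{core} is $S$ together with all the edges at $S$. We call it \emph{good} if
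\begin{enumerate}
\item[(i)] $|S|\le\delta N$;
\item[(ii)] the heavy rows, restricted to $S$, are linearly independent;
\item[(iii)] no subset of $S$ improves $\be$ or $\be'$.
\end{enumerate}

If the graph is sparse and $\be,\be'\in\mathcal{E}_w$, the core is good. Indeed $|S_0|\le\delta N/2$. If $S_0$ is empty, so is $S$. Otherwise, on reaching size $2|S_0|$ the set would have at least $\eta C|S_0|$ edges to shared rows, contrary to thinness. This gives (i), and (ii) and (iii) follow.

Conversely, on any graph, a good core excludes every minimal improving set $T$ for which $T\setminus S$ is thin. By (iii) the set $T\setminus S$ would be nonempty. Some $i\in T\setminus S$ would have at most $b$ edges to rows shared for $T\setminus S$. All but $(\rho+\eta)C+b<C/2$ edges of $i$ would then go to rows that are private for $T$ and have residual entry $0$. Adding column $i$ last would increase the weight, contrary to minimality.

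It follows that $F_n(W_n)=1$ for both $\be$ and $\be'$ whenever the core is good. The number of pairs of weight $w$ with a good core is therefore at most $[x^{-w}(1+x)^MQ_n(W_n)]^2$, and also at most $4^M$. Choose $n$ with $\varepsilon^{n+1}\le\gamma$. By (\ref{upper}), (\ref{balance}) and the superexponential bound of Lemma 3,
\begin{align}
\sum_{|\be|=|\be'|=w}\Pr[\text{the core is good}]\le2^{2(M-N)}\exp(O(\gamma)N). \label{cores}
\end{align}

Color each row by its cell and by whether it is touched by $S$. There are at most $16$ colors. Condition on a good core and, for each random half-edge of a variable outside $S$, on the color of the row to which it is matched. These data decide that no variable outside $S$ is weak or can be added. Hence the remaining matching is uniform within each color.

Given $\btau$, let $m_\kappa$ be the mean sign of these half-edges of color $\kappa$. It does not depend on the restriction $\btau_S$. At most $C\delta N$ rows are touched. So, outside the discarded cases, $|m_\kappa|\le1/2$ for every untouched color.

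Let $k_\mu$ be the number of unexposed edges of row $\mu$, and let $\kappa(\mu)$ be its color. Let $\chi_\mu(\btau)$ be $(-1)^{e_\mu+e'_\mu}$ times the product of the signs on its other edges. The conditional probability that $A\btau=\be+\be'$ is at most
\[
\mathrm{poly}\;2^{-M}\prod_\mu\bigl(1+\chi_\mu(\btau)\,m_{\kappa(\mu)}^{k_\mu}\bigr).
\]
A row that is not heavy has $k_\mu\ge K/3$. Let $n_\kappa$ count such rows of color $\kappa$. Their factors have product at most
\[
L=\exp\Bigl(\sum_\kappa n_\kappa|m_\kappa|^{K/3}\Bigr),
\]
which does not depend on $\btau_S$. By (ii), the product over the heavy rows has average exactly $1$ over $\btau_S$.

It remains to average $L$ over the other entries of $\btau$. Let $d_{i\kappa}$ be the number of random half-edges of color $\kappa$ at $i\notin S$. For uniform $\btau$ and $n_\kappa>0$, the mean $m_\kappa$ is a weighted sum of independent signs, with variance
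\[
\sigma_\kappa^2=\frac{\sum_id_{i\kappa}^2}{(\sum_id_{i\kappa})^2}\le\frac{3\max_id_{i\kappa}}{Kn_\kappa}.
\]
Such a sum is sub-Gaussian, so $\E\exp(m_\kappa^2/4\sigma_\kappa^2)\le\sqrt2$. For a touched color we have $d_{i\kappa}\le\eta C\le K/192$. For an untouched color we have $d_{i\kappa}\le C$ and $|m_\kappa|\le1/2$. In both cases
\[
n_\kappa|m_\kappa|^{K/3}\le m_\kappa^2/(64\sigma_\kappa^2).
\]
By H\"older's inequality, the average of $L$, restricted to the $\btau$ not discarded, is at most $\sqrt2$. The conditional expected number of solutions $\btau$ still to be counted is thus at most $\mathrm{poly}\,2^{N-M}$. Together with (\ref{cores}), this proves (\ref{second}).

\emph{Covering.} Sum (\ref{second}) over $w$ and apply Markov's inequality. With probability tending to one, some $w$ satisfies both (\ref{first}) and $X_w\le2^{M-N}\exp(O(\gamma)N)$. Let $Y(\bJ)$ count the representations $\bJ=A\bxi+\be$ with $\be\in\mathcal{E}_w$. Then $\sum_{\bJ}Y=2^N|\mathcal{E}_w|$ and $\sum_{\bJ}Y^2=2^NX_w$. The Cauchy-Schwarz inequality gives
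\[
\Pr_{\bJ}\Bigl[\min_{\bxi}|\bJ+A\bxi|\le w\Bigr]\ge\frac{2^{N-M}|\mathcal{E}_w|^2}{X_w}\ge\exp(-O(\gamma)N).
\]
The minimum changes by at most one when a bit of $\bJ$ changes. The bounded differences inequality therefore yields $D(A)\le D_\lambda+O(\sqrt\gamma)$. Since $\gamma$ is arbitrary, the lemma follows. \done

This completes the proof of Theorem 1 and of the convergence in Theorem 2. We now compute the effect of a loop. Let $\mathsf{O}$ be the set of the $\ell$ variables on a planted cycle of $\TT_\ell$. Let $\mathsf{P}_j$ be a chain of $j$ variables in $\TT_\infty$, with consecutive variables joined by distinct rows.

\stmt{Lemma 5}\emph{For odd $C$, uniformly in $p\in I$ as $K\to\infty$,}
\begin{align}
\psi_\ell-\psi_\infty=\frac1\ell\left(\frac{\pi B}{2}\right)^{\ell}\bigl(\Gamma_\ell+o(1)\bigr).
\end{align}

\prf{Proof} The tree $\TT_\infty$ covers every connected Tanner graph with degrees $K$ and $C$. The graph spanned by a connected set of its variables is mapped isomorphically onto its image, unless that image contains a cycle. Conversely, a connected set that contains the root and spans a tree has exactly one connected lift of the same size through $o$.

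Apply this to $\TT_\ell$. The terms of (\ref{psi}) with $|U|\le\ell$ are the same in the two graphs, with one exception. In $\TT_\ell$ there is the set $\mathsf{O}$ through the root, and in $\TT_\infty$ there are $\ell$ chains $\mathsf{P}_\ell$ through $o$ that map onto it. Hence
\[
\psi_\ell-\psi_\infty=\varphi(\mathsf{O})/\ell-\varphi(\mathsf{P}_\ell)+O(\varepsilon^{\ell+1}).
\]
By M\"obius inversion, $\ln Q(\mathsf{O})=\varphi(\mathsf{O})+\ell\sum_{j<\ell}\varphi(\mathsf{P}_j)$. Likewise $j^{-1}\ln Q(\mathsf{P}_j)$ tends to $\sum_{k\ge1}\varphi(\mathsf{P}_k)$. Therefore
\begin{align}
\psi_\ell-\psi_\infty=\frac1\ell\ln Q(\mathsf{O})-\lim_{j\to\infty}\frac1j\ln Q(\mathsf{P}_j)+O(\varepsilon^{\ell+1}). \label{ringchain}
\end{align}

In the loop or the chain, each variable has two \emph{bond} rows and $C-2$ \emph{own} rows. At each end of the chain, we designate one private row as a bond. Since $C-2$ is odd, each coset has exactly one element $\be$ with a minority of ones among the own rows of every variable. Thus
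\[
Q=\sum_{\be}\Pr[\be]\,x^{-\nu(\be)},
\]
where the sum runs over these elements, and $\nu(\be)$ is the largest decrease in weight obtainable by adding columns.

Let $a=1-O(B^C)$ be the probability of a minority of ones among $C-2$ rows. Call a variable \emph{soft} if its own rows contain exactly $(C-3)/2$ ones. Given the minority conditions, the variables are soft independently with probability $t=\pi/a$. Each bond is independently \emph{violated}, meaning $e_\mu=1$, with probability $p$.

Flipping a variable raises the weight on its own rows by $1$ if it is soft, and by at least $3$ otherwise. Flipping an arc of consecutive variables changes only its two end bonds, and flipping the whole loop changes none. So the only profitable arc is a single soft variable between two violated bonds, and it gains $1$. Hence $\nu$ is the largest number of pairwise nonadjacent variables of this kind.

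Along a chain, $\nu$ is found greedily. Give a bond the state $1$ if it is violated and has not been repaired by the preceding variable, and the state $0$ otherwise. Each repair carries a factor $1/x$, and $p/x=1-p$. The transfer matrix between consecutive bonds is therefore
\begin{align}
\mathsf{T}=\begin{pmatrix}1-p&p\\(1-p)(1+t)&\ p(1-t)\end{pmatrix}.
\end{align}
It has trace $1-pt$ and determinant $-B^2t/2$. Its eigenvalues are
\[
u_+=1+O(t),\qquad u_-=-\tfrac12B^2t\,(1+O(t)).
\]
The limit in (\ref{ringchain}) equals $\ln(au_+)$.

On the loop, an unviolated bond or a variable that is not soft fixes one state, and hence all the states. Every such configuration is counted exactly once in $\mathrm{Tr}\,\mathsf{T}^\ell$, with the correct weight.

One configuration remains, in which all variables are soft and all bonds are violated. Its true weight is $(pt)^\ell x^{-\lfloor\ell/2\rfloor}$. Its states must alternate, so the trace counts it twice for even $\ell$ and misses it for odd $\ell$. Since $p/\sqrt x=B/2$, we obtain
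\begin{align}
\frac{Q(\mathsf{O})}{a^\ell}=u_+^\ell+u_-^\ell+\left(\frac{tB}{2}\right)^{\ell}\times
\begin{cases}\sqrt x&\ell\ \text{odd},\\-1&\ell\ \text{even}.\end{cases}
\end{align}
It follows that $\ln[Q(\mathsf{O})/(au_+)^\ell]=(\pi B/2)^\ell(\Gamma_\ell+o(1))$. Finally $\pi\ge cB^C/C$, so $\varepsilon^{\ell+1}=o(\pi^\ell)$, and (\ref{ringchain}) gives the lemma. \done

\prf{Proof of Theorem 2} By (\ref{variational}), the difference $D_\infty-D_\ell$ lies between the values of
\[
\Phi_\infty-\Phi_\ell=R(\psi_\ell-\psi_\infty)/y
\]
at $p^*_\ell$ and at $p^*_\infty$. By (\ref{close}), both points are exponentially close to $p_R$. Replacing them by $p_R$ changes $\pi$, $B$ and $y$ by factors $1+o(1)$, and changes $\Gamma_\ell$ by $o(1)$. Lemma 5 now gives (\ref{gain}). \done

\prf{Proof of Theorem 3} Put $G=D_\infty-D_\ell$. By Theorem 2, $G\ge c\pi^\ell>0$. Take a large member of the $\ell$-loop ensemble with distortion close to $D_\ell$. By Lemma 3 we may assume that it has $o(N)$ repeated edges. Remove each of them by exchanging endpoints with a distant edge. An exchange preserves the degrees and alters two rows, so it changes the distortion by at most $2/M$. We obtain a $(K,C)$-matrix $A^*$ with
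\[
D(A^*)\le D_\infty-3G/4 .
\]

Now let $A$ be any $(K,C)$-matrix, and let $W$ be the set of its variables that lie on no cycle of length at most $2\ell$. Two variables of $W$ share at most one row. Hence all subsets of $W$ of size at most $2\ell=b$ are thin, and Lemma 2 applies with $n=s=\ell$.

Consider a variable that is more than $\ell$ steps from the complement of $W$. By the covering argument of Lemma 5, its connected sets of size at most $\ell$ correspond to those of $o$ in $\TT_\infty$. So (\ref{upper}) holds with $W$ in place of $W_n$, for $n=\ell$ and $\lambda=\infty$. Then (\ref{jensen}) at $p=p^*_\infty$ gives
\[
D(A)\ge D_\infty-O(\varepsilon^{\ell+1})-O_{K,\ell}(1-|W|/N).
\]
The first error is $o(G)$ as $K\to\infty$, and so is at most $G/4$. Choose $\theta\le G/4$ so small that the second error is at most $G/4$ whenever $1-|W|/N\le\theta$. For such $A$ we get $D(A)\ge D_\infty-G/2\ge D(A^*)+\theta$. \done

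Under the hypotheses of Theorem 3, a coding scheme follows at once. Repeat $A^*$ along the diagonal, and encode each block by table lookup. The result is a $(K,C)$-matrix whose encoder and decoder take $O(N)$ operations, and whose distortion is lower than that of a large random matrix under optimal encoding. By contrast, every lift of $A^*$ with girth above $2\ell$ is strictly worse than $A^*$ itself. The scheme is not practical, since the table is huge and the gain (\ref{gain}) is exponentially small in $K$. It shows that the best sparse code cannot be found by optimizing over locally tree-like graphs.

Several questions remain. Our proofs need large $K$, and say nothing about the case $K=2$ simulated in~\cite{murayama}. For even $C$ we do not know whether any $(K,C)$-matrix beats the random one. For odd $C$ we have planted only one loop through each variable, and the best arrangement of loops is still to be determined.

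\end{document}
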